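\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{note}{Note}[section]
\newtheorem{question}{Question}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\be}{\boldsymbol{\varepsilon}}

\title{\Large\bf How much of a systematic anomaly can feedback hide from the variation of sorted outputs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-15mm}

\noindent{\bf Abstract.}
Sun, Yang and Zitikis detect anomalies by sorting the outputs of a system according to its inputs and watching their total variation $V_n$ grow. Their guarantees for iid anomalies require independence from the entire input sequence. We keep the anomalies iid but let the inputs react to past anomalies, assuming no ties and a transfer function that is Lipschitz in the input and integrable in the anomaly. When the empirical input distribution converges, we bound $\liminf V_n/n$ from below by the value of a constrained transport problem. Stationary ergodic inputs attain this value, for every continuous marginal distribution with finite mean. For additive output anomalies, the value is zero exactly when they take at most two values. In the two-valued case, stationary feedback can make the number $R_n$ of runs of sorted anomalies grow arbitrarily slowly in probability. It cannot prevent $\sum R_n/n^2$ from diverging almost surely, and this series test is sharp for regular rates.

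\section{Introduction}

In a control system, the present input is often computed from past outputs. A fault that disturbs the outputs then disturbs later inputs too, and an intruder may steer those inputs on purpose. Detection guarantees that treat inputs and anomalies as independent cover neither situation.

We study this problem for the method of \citet{SYZ}, who extended the work of \citet{GZ2019,GZ2020} from independent and identically distributed (iid) inputs to stationary time series. The method arranges $n$ outputs in the order of their inputs and adds up the absolute differences of neighbours. It relies on anomalies making this sum, $V_n$, grow faster than $n^{1/p}$ for some $p>1$. Corollary~8.1 and Theorems~8.3--8.4 of \citet{SYZ} establish such growth for iid anomalies that are independent of all inputs, future ones included. Under that assumption, sorting leaves the joint law of the anomalies unchanged. A conditional form of the same fact underlies the theory of concomitants of iid pairs \citep{B1974} and the rank correlation of \citet{C2021}.

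Feedback destroys this fact. Adaptively chosen points can separate two labels perfectly by bisection, a device familiar from online learning \citep{L1988} and used against random sampling by \citet{BY2020}. Bisection, however, produces inputs that converge to a point. It does not tell us what stationary inputs can hide, nor what must remain visible under every feedback.

The sum of adjacent differences is also the cost in online sorting \citep{AABK2023,ABBKK2024}, and the latter paper finds a distinction between two and three types of items. There an item is seen before it is placed, and the difficulty is lack of space. In our problem space is unlimited, but an item is placed before it is seen.

We determine the smallest linear growth rate of $V_n$ that feedback permits, for iid anomalies and the Lipschitz transfer functions of Section~\ref{notation}. The rate solves a transport problem with a capacity constraint, of the kind studied by \citet{KM2015}, except that the capacity must be optimized too. Our derivation adapts the classical use of long-run frequencies in stochastic control \citep{M1960}. The matching examples are stationary and ergodic. They are built scale by scale, in the tradition of cutting and stacking \citep{S1991} and of the travelling-salesman counterexample of \citet{AS2016}. We do not claim that they are $\alpha$-mixing. One consequence is that Corollary~8.1 of \citet{SYZ}, which makes no mixing assumption, survives feedback precisely when the anomaly distribution has at least three support points.

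Section~\ref{notation} describes the model, and Section~\ref{illustrate} illustrates the effect of feedback. The lower bound is in Section~\ref{lower}. Section~\ref{stationary} contains the stationary examples and the series test for two-valued anomalies. Section~\ref{summary} reviews the scope of the results, all of which are proved in Appendix~\ref{proofs}.

\section{Closing the loop: basic notation}\label{notation}

Inputs $X_t\in\R$, anomalies $\be_t\in\R^d$ and outputs $Y_t\in\R$ are linked by $Y_t=h(X_t,\be_t)$, where $h$ is a Borel function.

\begin{definition}
The system is a \emph{closed loop} if the anomalies are iid, the inputs are almost surely distinct, and there is a filtration $(\FF_t)$ such that $X_t$ is $\FF_{t-1}$-measurable, while $\be_t$ is $\FF_t$-measurable and independent of $\FF_{t-1}$. The loop is \emph{stationary} if $(X_t,\be_t)_{t\in\Z}$ is strictly stationary, and \emph{ergodic} if this sequence is also ergodic.
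\end{definition}

Thus each anomaly is independent of the present and past inputs. Inputs that are independent of all the anomalies form a special case, obtained by including them in every $\FF_t$.

We assume throughout that, for a constant $K$ and all $x,y,e$,
\begin{equation}\label{lip}
|h(x,e)-h(y,e)|\le K|x-y| \quad\text{and}\quad \E|h(0,\be_1)|<\infty .
\end{equation}
This covers the three models $h_0(X_t+\delta_t)$, $h_0(X_t)+\epsilon_t$ and $h_0(X_t+\delta_t)+\epsilon_t$ of \citet{SYZ} when $h_0$ is Lipschitz and the anomalies have finite means. We write $\mu_x$ for the law of $h(x,\be_1)$.

Let $X_{1:n}<\dots<X_{n:n}$ be the ordered inputs $X_1,\dots,X_n$, and let $Y_{1,n},\dots,Y_{n,n}$ be the accompanying outputs. The \emph{variation} of a list of numbers is the sum of the absolute differences of its neighbours. The method is based on
\[
V_n=\sum_{t=2}^n|Y_{t,n}-Y_{t-1,n}|,\qquad
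B_{n,p}=\frac{V_n}{n^{1/p}},\qquad
I_n=\frac12\Big(1+\frac{Y_{n,n}-Y_{1,n}}{V_n}\Big).
\]
The outputs are \emph{in $p$-reasonable order} if $B_{n,p}=O_{\PP}(1)$, and \emph{out of $p$-reasonable order} if $B_{n,p}\to_{\PP}\infty$. Anomalies are signalled by divergence of $B_{n,p}$ and by convergence of $I_n$ to $1/2$.

\section{Two simple illustrations}\label{illustrate}

In this section $Y_t=\epsilon_t$, so that the inputs only determine the order.

\subsection{On--off anomalies}

Suppose that the anomalies take two values, which we call $+$ and $-$. Start with the interval $(0,1)$ and always use the midpoint of the current interval as the input. After a $+$ keep the left half, and after a $-$ keep the right half. This is the \emph{bisection rule} \citep[see][Section~1]{BY2020}. Every $-$ ends up to the left of every $+$, and so $V_n$ stays bounded.

\subsection{Anomalies with three levels}

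Now let $\epsilon_t$ be uniform on $\{-1,0,1\}$. Without feedback, $V_n/n\to_{\PP}\E|\epsilon_1-\epsilon_2|=8/9$. Bisection applied to the classes $\{-1\}$ and $\{0,1\}$ isolates the value $-1$ and leaves the other two randomly mixed, which gives $V_n/n\to1/3$. But the next input may be put in any gap of the sorted sample, and there are many other strategies.

\begin{question}
How slowly can $V_n$ grow in a closed loop, and does stationarity change the answer?
\end{question}

\section{Arbitrary feedback: a lower bound}\label{lower}

Of any two neighbours in the sorted sample, the later one was a fresh draw when it arrived. Each arrival has at most two neighbours. These two observations lead to the following constraint on the law of a neighbouring pair.

\begin{definition}
Let $\mu$ be a law on $\R$ with finite mean. A symmetric law $\lambda$ on $\R^2$ with marginals $\mu$ is \emph{admissible} if
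\begin{equation}\label{cap}
\lambda\le\nu\otimes\mu+\mu\otimes\nu
\end{equation}
for some probability measure $\nu$ on $\R$. For such $\mu$, and for a cumulative distribution function (cdf) $F$, put
\[
\gamma(\mu)=\inf_{\lambda\text{ admissible}}\int|a-b|\,\lambda(\dd a,\dd b),
\qquad
\Gamma(F)=\int\gamma(\mu_x)\,\dd F(x).
\]
\end{definition}

The size of $\gamma(\mu)$ is governed by the error of the best two-point approximation,
\[
D(\mu)=\inf_{c_1,c_2\in\R}\int\min\{|z-c_1|,|z-c_2|\}\,\mu(\dd z).
\]

\begin{theorem}\label{th-gamma}
For every law $\mu$ with finite mean, $\frac23D(\mu)\le\gamma(\mu)\le2D(\mu)$. In particular, $\gamma(\mu)>0$ if and only if $\mu$ has at least three support points.
\end{theorem}

Our lower bound needs neither stationarity nor mixing. Let $F_n$ be the empirical cdf of $X_1,\dots,X_n$.

\begin{theorem}\label{th-lower}
In every closed loop the following holds almost surely. Along each subsequence on which $F_n$ converges weakly to a cdf $F$,
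\[
\liminf V_n/n\ge\Gamma(F).
\]
If $h$ does not depend on $x$, so that $\mu_x=\mu$, then $\liminf_{n\to\infty}V_n/n\ge\gamma(\mu)$ almost surely, with no condition on $F_n$.
\end{theorem}

\begin{corollary}\label{cor-detect}
Consider a stationary ergodic closed loop with input cdf $F$. Suppose that $\mu_x$ has at least three support points for $x$ in a set of positive $F$-measure. Then, almost surely, $B_{n,p}\to\infty$ for every $p>1$. If also $\E|X_1|<\infty$, then $I_n\to1/2$ almost surely.
\end{corollary}

Splitting the line into two Borel classes $C_1,C_2$ of positive mass, with conditional laws $\mu^{1},\mu^{2}$, gives the admissible pair
\begin{equation}\label{twoclass}
\lambda=\mu(C_1)\,\mu^{1}\otimes\mu^{1}+\mu(C_2)\,\mu^{2}\otimes\mu^{2},
\qquad \nu=\tfrac12(\mu^{1}+\mu^{2}).
\end{equation}
It corresponds to bisection between the classes. The next two notes show that this strategy is optimal for three-point laws, but not in general.

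\begin{note}
Let $\mu$ have three atoms $z_i$ with masses $w_i$. Constraint~\eqref{cap} gives $\sum_i\lambda_{ii}/w_i\le2$, that is, $\sum_{i<j}\lambda_{ij}(w_i^{-1}+w_j^{-1})\ge1$. Together with \eqref{twoclass}, this yields
\[
\gamma(\mu)=\min_{i<j}\frac{2w_iw_j}{w_i+w_j}|z_i-z_j|.
\]
Hence the rate $1/3$ in Section~\ref{illustrate} cannot be lowered.
\end{note}

\begin{note}
Let $\mu$ be uniform on $\{1,\dots,5\}$. A class with $r$ points contributes at least $(r^2-1)/15$ to the cost of \eqref{twoclass}, and so that cost is at least $33/45$. The cost $28/45$ is achieved by
\[
\nu=\tfrac1{36}(10,5,6,5,10),\qquad
\lambda=\frac1{180}
\begin{pmatrix}
20&15&1&0&0\\ 15&10&11&0&0\\ 1&11&12&11&1\\ 0&0&11&10&15\\ 0&0&1&15&20
\end{pmatrix}.
\]
\end{note}

\section{Stationary feedback}\label{stationary}

Our examples stay close to a prescribed nominal input. Fix a strictly stationary $\alpha$-mixing sequence $(X_t^*)_{t\in\Z}$ that has a continuous marginal cdf $F$ and is independent of the anomalies. It may be iid, or it may be the Gaussian $\mathrm{ARMA}(1,1)$ voltage used by \citet{SYZ}. Fix also a partition of $\R$ into $m$ intervals, where $m$ is finite but may be very large.

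\begin{definition}
A \emph{stationary perturbation} of $(X_t^*)$ is a stationary ergodic closed loop, on a possibly enlarged probability space, in which each $X_t$ has cdf $F$ and almost surely lies in the same interval of the partition as $X_t^*$.
\end{definition}

\subsection{Attaining the lower bound}

\begin{theorem}\label{th-attain}
If $\E|X_1^*|<\infty$, then there is a stationary perturbation for which
\[
V_n/n\to_{\PP}\Gamma(F).
\]
\end{theorem}

Hence the constant in Theorem~\ref{th-lower} is optimal for every transfer function and anomaly law satisfying \eqref{lip}, and for every continuous $F$ with finite mean.

\subsection{On--off anomalies: growth in probability}

When $\be_t$ takes exactly two values, $e_+$ and $e_-$, we have $\Gamma(F)=0$ and need a finer measure. Let $R_n$ be the number of runs, that is, maximal strings of equal terms, among $\be_1,\dots,\be_n$ arranged in the order of their inputs. By the triangle inequality,
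\begin{equation}\label{runs}
V_n\le K(X_{n:n}-X_{1:n})+\Delta R_n,\qquad \Delta=\sup_x|h(x,e_+)-h(x,e_-)|.
\end{equation}
The constant $\Delta$ is finite in the three models listed after \eqref{lip}.

\begin{theorem}\label{th-slow}
Let the anomalies take exactly two values.
\begin{enumerate}[\rm (i)]
\item For every sequence $a_n\to\infty$ there is a stationary perturbation with $\PP(R_n\le a_n)\to1$.
\item If $Y_t=X_t+\epsilon_t$ and $F(x)<1$ for all $x$, then there is a stationary perturbation with
\[
V_n/(X_{n:n}-X_{1:n})\to_{\PP}1\quad\text{and}\quad I_n\to_{\PP}1 .
\]
\end{enumerate}
\end{theorem}

If $\E|X_1^*|^p<\infty$, then $X_{n:n}-X_{1:n}=o(n^{1/p})$ almost surely by the Borel--Cantelli lemma. For Gaussian $F$ and finite $\Delta$, part~(i) and bound~\eqref{runs} therefore give a system that is in $p$-reasonable order for \emph{every} $p>0$, however large its anomalies are. In part~(ii), both indices behave asymptotically as they would for the outputs $Y_t=X_t$.

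We can now say exactly how far Corollary~8.1 of \citet{SYZ} extends to closed loops.

\begin{corollary}\label{cor-iff}
Fix $p>1$ and a law $\mu$ with finite mean. Consider the closed loops $Y_t=h_0(X_t)+\epsilon_t$ in which $\epsilon_t$ has law $\mu$, the function $h_0$ is Lipschitz, and the values $h_0(X_t)$ are in $p$-reasonable order. All these loops have outputs out of $p$-reasonable order if and only if $\mu$ has at least three support points. The same is true if only stationary ergodic loops are considered.
\end{corollary}

\subsection{On--off anomalies: growth along a trajectory}

In practice one plots $B_{n,p}$ against $n$ along a single trajectory. Here stationarity does impose a lower bound.

\begin{theorem}\label{th-series}
Let the anomalies take exactly two values.
\begin{enumerate}[\rm (i)]
\item In every stationary closed loop, $\sum_{n\ge1}R_n/n^2=\infty$ almost surely.
\item Conversely, suppose that $a_n\ge\sqrt n$, that $a_n/n$ is non-increasing, and that $\sum_{n\ge1}a_n/n^2=\infty$. Then there is a stationary perturbation with $R_n=O(a_n)$ almost surely.
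\end{enumerate}
\end{theorem}

For example, take $Y_t=h_0(X_t)+\epsilon_t$ with the clamped function $h_0(x)=\max\{a,\min\{x,b\}\}$ of a voltage regulator. Then $V_n=\Delta R_n+O(1)$. Stationary feedback can achieve $V_n=O(n/\log n)$ almost surely, but not $V_n=O(n/(\log n)^{1+\eta})$ for any $\eta>0$. In particular, $\limsup B_{n,p}=\infty$ almost surely for each $p>1$, even when $B_{n,p}\to_{\PP}0$.

\section{A summary and the scope of the results}\label{summary}

For integrable iid output anomalies, feedback can reduce their contribution per observation from the Gini mean difference $\E|\epsilon_1-\epsilon_2|$ to $\gamma(\mu)$, and no further. Three support points suffice for linear growth. With two, stationarity guarantees no rate in probability, but it does guarantee a sharp series condition along trajectories.

Our examples use inputs of unlimited precision, and they concern the indices $B_{n,p}$ and $I_n$ rather than all possible tests. We have not determined the optimal rate when the perturbed inputs must themselves be $\alpha$-mixing, nor the best constants in Theorem~\ref{th-gamma}.

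\appendix
\section{Technical lemmas and proofs}\label{proofs}

We first record a continuity property, which also shows that $\Gamma(F)$ is well defined. Below, $[z]$ denotes the unit mass at $z$.

\begin{lemma}\label{lem-cont}
If integrable random variables $Z$ and $Z'$ have laws $\mu$ and $\mu'$, then $|\gamma(\mu)-\gamma(\mu')|\le2\E|Z-Z'|$. Hence $x\mapsto\gamma(\mu_x)$ is Lipschitz with constant $2K$.
\end{lemma}

\begin{proof}
Let $Q$ be the conditional law of $Z'$ given $Z$, and let $(\lambda,\nu)$ be admissible for $\mu$. Applying $Q$ independently to the two coordinates of $\lambda$ gives a symmetric law with marginals $\mu'$ that is dominated by $\nu Q\otimes\mu'+\mu'\otimes\nu Q$. Its cost exceeds that of $\lambda$ by at most $2\E|Z-Z'|$. Now interchange $Z$ and $Z'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-gamma}]
Given $c_1,c_2$, use \eqref{twoclass} with the classes of points nearer to $c_1$ and to $c_2$, breaking ties arbitrarily. If one class is null, use $\mu\otimes\mu$. The triangle inequality gives $\gamma(\mu)\le2D(\mu)$.

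Conversely, let $(\lambda,\nu)$ be admissible, and let $c_1\le c_2$ be the $1/3$- and $2/3$-quantiles of $\nu$. Each of the open intervals $J_1,J_2,J_3$ into which they cut $\R$ has $\nu$-mass at most $1/3$. For a Borel set $C\subseteq J_i$ we thus have
\[
\lambda(C\times C^c)=\mu(C)-\lambda(C\times C)\ge\mu(C)\big(1-2\nu(C)\big)\ge\mu(C)/3 .
\]
Let $\psi_i(z)=\min\{|z-c_1|,|z-c_2|\}\mathbf 1\{z\in J_i\}$. Then $\sum_i|\psi_i(a)-\psi_i(b)|\le|a-b|$, because either $a$ and $b$ lie in the same $J_i$ or some $c_j$ lies between them. By symmetry of $\lambda$,
\[
\int|a-b|\,\dd\lambda
\ge2\sum_i\int_0^\infty\lambda\big(\{\psi_i>s\}\times\{\psi_i\le s\}\big)\,\dd s
\ge\frac23\sum_i\int\psi_i\,\dd\mu\ge\frac23D(\mu).
\]
If $\mu$ has three support points, choose three intervals of positive mass at mutual distances at least $2r>0$. Any two centres are both at distance at least $r$ from one of these intervals, and so $D(\mu)>0$. Otherwise $D(\mu)=0$.
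\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-lower}]
Let $A_t$ and $A_t'$ be the outputs at the left and right neighbours of $X_t$ among $X_1,\dots,X_{t-1}$, with the value $0$ for a missing neighbour. Both are $\FF_{t-1}$-measurable. On the compact space $[-\infty,\infty]^3$, with coordinates $(x,a,b)$, define
\begin{align*}
\Pi_n&=\frac1{2n}\sum_{t=1}^n\big([X_t,A_t,Y_t]+[X_t,A_t',Y_t]\big),\\
\Lambda_n&=\frac1{2n}\sum_{(s,t)}\big([X_t,Y_s,Y_t]+[X_t,Y_t,Y_s]\big).
\end{align*}
The second sum is over the $n-1$ pairs $s<t$ whose inputs are neighbours at time $n$. Such inputs were already neighbours at time $t$. Writing a star for the interchange of $a$ and $b$, we obtain
\begin{equation}\label{dom}
\Lambda_n\le\Pi_n+\Pi_n^*\quad\text{and}\quad\int|a-b|\,\dd\Lambda_n=V_n/n .
\end{equation}
For continuous $f$ and finite $x$, put $\bar f(x,a)=\int f(x,a,b)\,\mu_x(\dd b)$. This function is bounded and continuous by \eqref{lip}. The strong law for bounded martingale differences gives
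\begin{equation}\label{mart}
\int(f-\bar f)\,\dd\Pi_n\to0
\end{equation}
almost surely. By separability, \eqref{mart} holds for all $f$ outside a single null set.

Fix an outcome outside this set and a subsequence on which $F_n$ converges to $F$. Pass to a further subsequence on which $V_n/n$ tends to its lower limit and $\Lambda_n,\Pi_n$ have weak limits $\Lambda,\Pi$. The first marginal of $\Pi$ is $F$, which has no mass at infinity. Hence \eqref{mart} gives $\int f\,\dd\Pi=\int\bar f\,\dd\Pi$, that is,
\[
\Pi(\dd x,\dd a,\dd b)=\dd F(x)\,\nu_x(\dd a)\,\mu_x(\dd b)
\]
for some laws $\nu_x$ on $[-\infty,\infty]$. In particular, the empirical law of the pairs $(X_t,Y_t)$ converges to $\dd F(x)\mu_x(\dd b)$.

The $(x,b)$-marginal of $\Lambda_n$ has the same limit. Indeed, replacing each atom $(X_t,Y_s)$ by $(X_s,Y_s)$ turns it into that empirical law, up to mass $1/n$. The replacement does not affect the limit, since the distances $|\arctan X_t-\arctan X_s|$ between neighbours sum to at most $\pi$.

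It follows that $\Lambda=\dd F(x)\lambda_x(\dd a,\dd b)$, where, for $F$-almost every $x$, the law $\lambda_x$ is symmetric and has marginals $\mu_x$. By \eqref{dom}, it also satisfies $\lambda_x\le\nu_x\otimes\mu_x+\mu_x\otimes\nu_x$. As $\lambda_x$ is carried by $\R^2$, any mass of $\nu_x$ at infinity may be moved to $0$. So $\lambda_x$ is admissible. The function $|a-b|$, extended by $0$ to infinite arguments, is lower semicontinuous, and therefore
\[
\lim V_n/n\ge\int|a-b|\,\dd\Lambda\ge\Gamma(F).
\]
Finally, if $h$ does not depend on $x$, replace $X_t$ by $\arctan X_t$. This leaves $V_n$ unchanged, and every subsequence of $(F_n)$ now has a weakly convergent further subsequence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-detect}]
The ergodic theorem gives $F_n\to F$ almost surely, and so $\liminf V_n/n>0$ by Theorems~\ref{th-gamma} and~\ref{th-lower}. If $\E|X_1|<\infty$, then $\E|Y_1|<\infty$, whence $\max_{t\le n}|Y_t|=o(n)$ almost surely.
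\end{proof}

All our examples come from one construction, which has three ingredients.

\emph{Rules.} A rule inserts items into a list one at a time, choosing each place as a Borel function of the anomalies attached to the earlier items. We record places by \emph{positions} in $(0,1)$: each new item receives the midpoint of the gap chosen for it. Positions are distinct, and the $i$-th is a multiple of $2^{-i}$. Bisection is a rule.

\emph{Clocks.} For each level $k\ge1$, let $S_k\subseteq\Z$ be a non-empty set with period $P_k$. Let $\omega=(\omega_k)$ have the Haar distribution on the closure of $\{(t\bmod P_k)_k:t\in\Z\}$ in $\prod_k\Z/P_k\Z$, independently of the nominal inputs and the anomalies. Each $\omega_k$ is uniform, and addition of $(1,1,\dots)$ is an ergodic rotation. Time $t$ is a level-$k$ \emph{reset} if $t+\omega_k\in S_k$. A level-$k$ \emph{block} starts at a reset and ends just before the next one. At any level, a given time starts a block of length at least $N$ with probability at most $1/N$.

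\emph{Addresses.} Number the intervals of the partition from left to right, and let $C_{0,t}$ be the number of the interval containing $X_t^*$. Suppose that the addresses $C_{k-1,t}$ have been defined, and choose a rule for each of their possible values $c$. In each level-$k$ block, run this rule afresh on the times $t$ with $C_{k-1,t}=c$. Let $u_{k,t}$ be the position given to $t$, and put $C_{k,t}=(C_{k-1,t},u_{k,t})$. In a block of length at most $N$, the position $u_{k,t}$ is one of fewer than $2^N$ multiples of $2^{-N}$.

\begin{lemma}\label{lem-build}
Suppose that the shortest block length at level $k$ tends to infinity with $k$. Then there is a stationary perturbation in which $X_t$ is a function of $(C_{0,t},u_{1,t},u_{2,t},\dots)$ and the inputs are almost surely ordered as these sequences are ordered lexicographically. The conditional law of $X_t$ given $C_{k,t}$ is determined by $F$ and the law of $C_{k,t}$. These statements also hold for a locally finite partition into intervals.
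\end{lemma}

\begin{proof}
Let $\FF_t$ be generated by $\omega$, all nominal inputs, and $(\be_s)_{s\le t}$. By induction on $k$, the address $C_{k,t}$ is $\FF_{t-1}$-measurable. The construction commutes with time shifts. The sequence $(X_t^*,\be_t)$ is mixing, and so its product with the ergodic rotation is ergodic. Hence the addresses and anomalies are jointly stationary and ergodic.

Two given times $s\ne t$ lie in the same level-$k$ block with probability tending to $1$, and in that event $C_{k,s}\ne C_{k,t}$. Each $u_{k,t}$ has finitely many possible values. For sufficiently rapidly decreasing weights $w_k>0$, the numbers $W_t=C_{0,t}+\sum_kw_ku_{k,t}$ therefore reproduce the lexicographic order and are almost surely distinct. Their cdf $G$ is continuous, because an atom would be visited twice by Poincar\'e's recurrence theorem.

Put $X_t=F^{-1}(G(W_t))$, which has cdf $F$. Since $F^{-1}$ is strictly increasing and $W_t=G^{-1}(G(W_t))$ almost surely, the $X_t$ are distinct and ordered as the $W_t$. Given $C_{k,t}=c$, the variable $G(W_t)$ is uniform between $\PP(C_{k,t}<c)$ and $\PP(C_{k,t}\le c)$. This identifies the conditional law of $X_t$. For $k=0$ it shows that $X_t$ and $X_t^*$ lie in the same interval.
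\end{proof}

A single block length at each level would fail at certain sample sizes. The next lemma uses many widely separated lengths, so that any given sample size is unlikely to be affected.

\begin{lemma}\label{lem-clock}
Let $b_n\to\infty$ and $1\le\kappa_1\le\kappa_2\le\cdots$. There are clocks satisfying the condition of Lemma~\ref{lem-build}, integers $k_n\to\infty$, and $\omega$-measurable events $E_n$ and levels $g=g_n\in\{k_n,k_n+1\}$ such that $\PP(E_n)\to1$ and, on $E_n$, whatever the rules,
\begin{enumerate}[\rm (i)]
\item the times $1,\dots,n$ lie in one level-$g$ block;
\item the vectors $(u_{1,t},\dots,u_{g-1,t})$, $1\le t\le n$, take at most $b_n/\kappa_g$ values.
\end{enumerate}
\end{lemma}

\begin{proof}
Starting from $N_1=1$, choose strictly increasing integer sequences $(N_i)$ and $(T_i)$ alternately, so that
\[
b_n\ge\kappa_{i+2}\,2^{N_1+\dots+N_i}\ \text{ for all }n\ge T_i,\qquad N_{i+1}\ge iT_i .
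\]
Divide the positive integers into consecutive groups $J_1,J_2,\dots$, where $J_k$ has $k$ elements. Let $Q_k\ge kT_{\max J_k}$ be a common multiple of the $N_j$, $j\in J_k$. One period of $S_k$ consists of $k$ stretches of length $Q_k$, labelled by $j\in J_k$. The stretch labelled $j$ is cut into blocks of length $N_j$.

For $T_i\le n<T_{i+1}$, define $k=k_n$ by $i+1\in J_k$. Let $E_n$ be the event that $1,\dots,n$ lie in one level-$k$ stretch, that its label $j$ is not $i+1$, and that no block of length at least $N_{i+2}$ starts at these times at level $k$ or $k+1$. Then
\[
\PP(E_n^c)\le\frac n{Q_k}+\frac1k+\frac{2n}{N_{i+2}}\le\frac2k+\frac2{i+1}\to0 .
\]
On $E_n$, put $g=k+1$ if $j\le i$ and $g=k$ if $j\ge i+2$. Off $E_n$, put $g=k$. On $E_n$, every level-$g$ block meeting $1,\dots,n$ has length at least $N_{i+2}$, which proves (i). At the lower levels, the lengths of the blocks meeting these times are bounded by distinct members of $N_1,\dots,N_i$, one for each level. There are thus at most $2^{N_1+\dots+N_i}$ position vectors. Since $g\le i+2$, we obtain (ii).
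\end{proof}

For Theorem~\ref{th-attain} we also need a rule that realizes a nearly optimal $\lambda$.

\begin{lemma}\label{lem-rule}
Let $Z_i$ be a fixed Borel function of the $i$-th of a sequence of iid anomalies, with integrable law $\mu$. For every $\eta>0$ and all sufficiently large $\ell$, some rule arranges $Z_1,\dots,Z_\ell$ with expected variation at most $\ell(\gamma(\mu)+\eta)$.
\end{lemma}

\begin{proof}
Replacing $Z_i$ by a finite-valued function $Z_i'$ of $Z_i$ changes the expected variation per item by at most $2\E|Z_1-Z_1'|$. By Lemma~\ref{lem-cont}, the same holds for $\gamma$. We may thus assume that $\mu$ has finite support $\mathcal Z$. It suffices to approach the cost of any admissible pair $(\lambda,\nu)$. Moving mass onto $\mathcal Z$ if necessary, we may assume that $\nu(\mathcal Z)=1$. Then
\[
\rho=\nu\otimes\mu+\mu\otimes\nu-\lambda
\]
is a probability measure on $\mathcal Z^2$ with both marginals equal to $\nu$.

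Place the first $\lceil\ell^{2/3}\rceil$ items from left to right. For some $c>0$, with probability tending to $1$, this list has at least $c\ell^{2/3}$ neighbouring pairs of each type in $\mathcal Z^2$. For each later item $i$, draw $(A_i,A_i')$ independently from $\rho$ and insert the item in the leftmost pair of that type. If there is none, insert it at the right end.

Until a requested type is missing, the vector of pair counts follows a random walk with bounded iid increments
\[
[A_i,Z_i]+[Z_i,A_i']-[A_i,A_i'],
\]
whose mean is $\nu\otimes\mu+\mu\otimes\nu-\rho=\lambda\ge0$. By Kolmogorov's inequality, with probability tending to $1$, this walk stays within $\ell^{3/5}$ of its mean for $\ell$ steps. Then no type runs out, and the final counts are $\ell\lambda+o(\ell)$. The variation per item is bounded, and so its expectation tends to $\int|a-b|\,\dd\lambda$. Fixing the best realization of the draws $(A_i,A_i')$ gives a non-random rule.
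\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-attain}]
Let $r_g(x)$ be a point nearest to $x$ in the grid $\{j/g:j\in\Z,\ |j|\le g^2\}$. By Lemma~\ref{lem-rule}, there is $\ell_g\ge g$ such that, for each grid point $x$, some rule arranges $\ell_g$ values $h(x,\be_i)$ with expected variation at most $\ell_g(\gamma(\mu_x)+1/g)$. Extend this rule by repeating it on successive \emph{batches} of $\ell_g$ items, each batch being placed to the right of all earlier ones. Choose non-decreasing $\kappa_g$ with $\kappa_g\ge\ell_g(\gamma(\mu_x)+1)$ at all grid points, and take the clocks of Lemma~\ref{lem-clock} with $b_n=\sqrt n$.

At level $g$ and address $c$, use the rule for $x=r_g(x_c)$, where $x_c=\E(X_0\mid C_{g-1,0}=c)$. This is not circular: by Lemma~\ref{lem-build}, $x_c$ depends only on the lower levels. Put
\[
X_t^g=r_g(x_{C_{g-1,t}})\quad\text{and}\quad Y_t^g=h(X_t^g,\be_t).
\]
Martingale convergence, the bound $|r_g(x)-x|\le1/g+(|x|-g)_+$ and Jensen's inequality give $\E|X_0^g-X_0|\to0$ as $g\to\infty$. From now on let $g=g_n$. As $g_n$ takes only the values $k_n$ and $k_n+1$, stationarity gives
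\begin{equation}\label{freeze}
\E\sum_{t=1}^n\big(|X_t^g-X_t|+|Y_t^g-Y_t|\big)=o(n).
\end{equation}

On $E_n$, at most $m\sqrt n/\kappa_g$ addresses $C_{g-1,t}$ occur at times $1,\dots,n$, and the members of each batch are consecutive in the sorted sample. Call a batch complete if it has $\ell_g$ members among these times. Each address has at most two incomplete batches meeting the sample, and there are at most $n/k_n$ complete batches. Hence all but $O(\sqrt n+n/k_n)=o(n)$ neighbouring pairs lie within complete batches. The other pairs contribute $o(n)$ to $\E(\mathbf 1_{E_n}V_n)$, because the $Y_t$ are identically distributed and integrable. Let $\Sigma_n$ be the sum of the variations of the values $Y_t^g$ within complete batches. By \eqref{freeze},
\[
\E(\mathbf 1_{E_n}V_n)\le\E(\mathbf 1_{E_n}\Sigma_n)+o(n).
\]

The variables $\mathbf 1_{E_n}$, $g$ and $X_t^g$ are $\FF_{t-1}$-measurable, as is the event that a batch starts at $t$. Each later member of that batch is also selected before its anomaly is drawn. Complete the batch with independent anomalies if it is unfinished at time $n$. By successive conditioning, its $\ell_g$ anomalies are then iid and independent of $\FF_{t-1}$. Therefore
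\begin{align*}
\E(\mathbf 1_{E_n}\Sigma_n)
&\le\E\Big(\mathbf 1_{E_n}\sum_{1\le t\le n:\ t\text{ starts a batch}}\ell_g\big(\gamma(\mu_{X_t^g})+1/g\big)\Big)\\
&\le\E\sum_{t=1}^n\big(\gamma(\mu_{X_t^g})+1/g\big)+m\sqrt n
=n\Gamma(F)+o(n).
\end{align*}
The term $m\sqrt n$ covers the unfinished batches, and the last step uses \eqref{freeze} and Lemma~\ref{lem-cont}.

Thus $\xi_n=\mathbf 1_{E_n}V_n/n$ satisfies $\limsup\E\xi_n\le\Gamma(F)<\infty$. Theorem~\ref{th-lower} and bounded convergence give $\E(\Gamma(F)-\xi_n)_+\to0$. Hence $\E|\xi_n-\Gamma(F)|\to0$, and the theorem follows because $\PP(E_n)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-slow}]
Use bisection at every level and address, with the clocks of Lemma~\ref{lem-clock} for $\kappa_g=1$. On $E_n$, the sampled times with a given address $C_{g-1,t}$ are ordered by a single bisection, and so they form at most two runs. If $X_1^*,\dots,X_n^*$ visit $m_n$ intervals of the partition, then $R_n\le2m_nb_n$ on $E_n$. The choice $b_n=a_n/(2m)$ proves (i).

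For (ii), refine the partition by the points $1,2,4,\dots$. We have $X_{n:n}^*\to\infty$ almost surely. Once $X_{n:n}^*>2$, we also have $m_n=O(\log X_{n:n}^*)$ and $X_{n:n}\ge X_{n:n}^*/2$. Choose $b_n\to\infty$ so slowly that $b_nm_n/X_{n:n}^*\to_{\PP}0$. Since $X_{1:n}\le X_1$, it follows that $R_n/(X_{n:n}-X_{1:n})\to_{\PP}0$. Both $V_n$ and $Y_{n,n}-Y_{1,n}$ differ from $X_{n:n}-X_{1:n}$ by at most $\Delta R_n$, which proves (ii).
\end{proof}

The series test rests on the fact that new inputs cannot often land next to old ones without creating runs.

\begin{lemma}\label{lem-old}
Consider a closed loop whose anomalies take two values, each with probability at least $q>0$. Fix $1\le s<n$ and call the times $1,\dots,s$ old. Let $U$ count the times $t\in(s,n]$ at which $X_t$ has an old neighbour among $X_1,\dots,X_{t-1}$. Then $\E(qU/2-2R_n)_+\le1$.
\end{lemma}

\begin{proof}
Each run has two ends, and a singleton holds both. Let $\Psi_t$ be the number of ends held by times that are not old, after $t$ arrivals. Then $\Psi_s=0$ and $\Psi_n\le2R_n$. An arrival either joins a run, possibly taking over one of its ends, or forms a new run while all existing ends keep their holders. Hence $\Psi_t$ is non-decreasing.

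Let $\chi_t$ indicate that $X_t$ has an old neighbour. It is $\FF_{t-1}$-measurable. If that neighbour holds the end of its run facing $X_t$, then an anomaly of the same sign takes over this end. If it does not, then $X_t$ falls inside a run, and an anomaly of the opposite sign creates a new run. In both cases $\Psi$ increases with conditional probability at least $q$. Consequently,
\[
\E\big(e^{-(\Psi_t-\Psi_{t-1})}\mid\FF_{t-1}\big)\le1-q(1-e^{-1})\chi_t\le e^{-q\chi_t/2}.
\]
Iteration gives $\E\exp(qU/2-\Psi_n)\le1$, and the lemma follows from $z_+\le e^z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-series}(i)]
Let $U_k$ be the count of Lemma~\ref{lem-old} for $s=2\cdot2^k$ and $n=3\cdot2^k$. By that lemma, $\sum_k2^{-k}(qU_k/2-2R_{3\cdot2^k})_+$ is almost surely finite. As $R_n$ is non-decreasing, it suffices to prove that $\sum_k2^{-k}U_k=\infty$ almost surely.

Let $A_{k,t}$ be the event that some lag $j\in(2^k,2^{k+1}]$ sets a record, in the sense that
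\[
|X_{t-j}-X_t|<|X_{t-i}-X_t|\quad\text{for all }1\le i<j .
\]
Poincar\'e's recurrence theorem gives $\inf_{j\ge1}|X_{-j}-X_0|=0$, and the infimum is not attained because there are no ties. Hence $A_{k,0}$ almost surely occurs for infinitely many $k$.

Write $\mathcal T_k$ for the set of integers in $(2\cdot2^k,3\cdot2^k]$. If $t\in\mathcal T_k$ and $A_{k,t}$ occurs, then $t-j\ge1$. The neighbour of $X_t$ on the side of $X_{t-j}$ has lag at least $j$, and so it is old. Thus $U_k\ge\sum_{t\in\mathcal T_k}\mathbf 1_{A_{k,t}}$.

Suppose that, for some finite $c$, the event
\[
H=\Big\{\sum_k2^{-k}\sum_{t\in\mathcal T_k}\mathbf 1_{A_{k,t}}\le c\Big\}
\]
has positive probability. Denoting the time shift by $\sigma$, we obtain from stationarity that
\[
c\ge\sum_k2^{-k}\sum_{t\in\mathcal T_k}\PP(H\cap A_{k,t})
=\E\sum_k\mathbf 1_{A_{k,0}}\Big(2^{-k}\sum_{t\in\mathcal T_k}\mathbf 1_H\circ\sigma^{-t}\Big).
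\]
By Birkhoff's theorem, the averages in parentheses converge almost surely to the conditional probability of $H$ given the invariant $\sigma$-algebra. This limit is positive with positive probability. The last expectation is therefore infinite, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-series}(ii)]
We again use bisection everywhere, but with different clocks. The numbers $\theta_j=a_{64^{j+1}}/64^{j+1}$ are positive and non-increasing, and $\sum_j\theta_j=\infty$ by Cauchy condensation. Put $L_0'=0$ and $M_k=m2^{L_1'+\dots+L_k'}$. Choose integers $L_k\le L_k'$ recursively so that
\[
L_k\ge2^k64^{L_{k-1}'}\quad\text{and}\quad\sum_{j=L_k}^{L_k'}\theta_j\ge2^{k+1}M_{k-1}.
\]
Then $M_k\le m4^{L_k'}$. For $L_k\le j\le L_k'$, let $d_j$ be the least power of $2$ that is at least $\theta_{L_k}/\theta_j$. Give the $i$-th block of $S_k$, $i\in\Z$, the length
\[
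\max\{j\in[L_k,L_k']:d_j\text{ divides }i\}.
\]
This pattern is periodic. For $j$ in the stated range, the $i$-th block has length at least $j$ exactly when $d_j$ divides $i$. There are at most $M_k$ addresses at level $k$.

The mean block length is at least $\sum_j1/d_j\ge2^kM_{k-1}/\theta_{L_k}$. Its reciprocal is the probability of a reset at a given time. The maximal ergodic inequality therefore shows that, with probability at least $1-2^{-k}$, there are at most $n\theta_{L_k}/M_{k-1}$ level-$k$ resets among $1,\dots,n$, simultaneously for all $n$. Among $r+1$ consecutive integers, at most $r/d_j+1$ are multiples of $d_j$. On the same event we thus have, for all $n$ and $j$,
\begin{equation}\label{long}
\#\{\text{level-$k$ blocks of length at least $j$ meeting }1,\dots,n\}\le n\theta_j/M_{k-1}+1 .
\end{equation}
For $j<L_k$ this uses $\theta_j\ge\theta_{L_k}$, and for $j>L_k'$ there are no such blocks. Furthermore, with probability at least $1-2^{-k-1}$, there is no level-$(k+1)$ reset among $1,\dots,64^{L_k'}$. By the Borel--Cantelli lemma, both properties almost surely hold for all large $k$.

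For large $n$, put $j=\lfloor\log_{64}n\rfloor$ and choose $k$ with $L_{k-1}'\le j<L_k'$. Then $1,\dots,n$ lie in one level-$(k+1)$ block. Fix an address $c$ at level $k-1$. Each level-$k$ block meeting $1,\dots,n$ runs a bisection for $c$. Define its \emph{threshold} $\tau$ as the point one third of the way along its final interval. This point is not a dyadic rational. Every position $u$ used by that bisection is the midpoint of a dyadic interval containing $\tau$, and the anomaly placed there is $+$ exactly when $u>\tau$. Blocks shorter than $j$ have fewer than $2^j$ possible thresholds. By \eqref{long}, the thresholds therefore cut $(0,1)$ into at most $2^j+n\theta_j/M_{k-1}+2$ intervals.

Let $(\tau',\tau'')$ be one of these intervals, and let $v$ be its dyadic rational with the smallest denominator. Suppose that a $+$ has position $u\in(\tau',\tau'')$. Its threshold is at most $\tau'$, and so the dyadic interval with midpoint $u$ contains $(\tau',u]$. The midpoint has a strictly smaller denominator than any other dyadic rational in the interior of a dyadic interval. Hence $u\le v$. In the same way, every $-$ in $(\tau',\tau'')$ has position at least $v$. The times at position $v$ are ordered by a single level-$(k+1)$ bisection. So this interval contains at most four runs, with signs $+,-,+,-$.

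Summing over intervals and addresses, and using $M_{k-1}\le m4^j$, we conclude that
\[
R_n\le4M_{k-1}(2^j+2)+4n\theta_j\le12m\,8^j+4a_n\le(12m+4)a_n ,
\]
since $n\theta_j\le a_n$ and $8^j\le\sqrt n\le a_n$.
\end{proof}

\end{document}
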